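# Global output-feedback disturbance rejection for minimum-phase systems in normal form: unboundedness observability and an exact Nagumo condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when bounded disturbances of unknown size can be rejected globally by continuous, finite-dimensional output feedback, for two classes of single-input single-output systems.

The first class, $\mathcal S$, consists of normal-form systems of relative degree $r\ge2$, with input-to-state practically stable zero dynamics, arbitrary locally Lipschitz nonlinearities and an uncertain positive input gain. Disturbances enter the input equation and the zero dynamics. The obstruction found by Mazenc, Praly and Dayawansa, a finite escape during which the output stays bounded, is shown to be the only one. In its absence, a smooth controller of order $r+1$, whose gain grows with time, keeps the plant state and the input bounded and drives the output to zero.

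In the second class, $\mathcal S_\Phi$, the zero dynamics are driven by the output, and the nonlinearities grow at most like $\sum_{j<r}\varphi_j(|y^{(j)}|)$, with arbitrary nondecreasing, locally Lipschitz $\varphi_j$. An explicit condition on two integrals is necessary and sufficient for disturbance rejection throughout $\mathcal S_\Phi$. It extends Nagumo's second-order condition to every order. A second explicit condition is necessary and sufficient for input-to-state practical stabilization by time-invariant, locally Lipschitz output feedback.

## 1. Introduction

This work asks which nonlinearities are compatible with global disturbance rejection when only the output is measured. Messineo [1], building on Marino and Tomei [2], considers this problem for minimum-phase systems whose nonlinearities depend on the output alone. Here the nonlinearities may involve the unmeasured states, and necessary and sufficient conditions are obtained for two classes of systems.

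The first class, denoted by $\mathcal S$, contains minimum-phase systems in normal form, with no growth restriction. Semiglobal designs for such systems are classical [3, 4, 5]. Global designs need not exist. Mazenc, Praly and Dayawansa [6] showed that $\ddot y=\dot y^3+u$ cannot be globally stabilized by continuous dynamic output feedback, because $\dot y$ can escape while $y$ remains bounded. The absence of such escapes is called *unboundedness observability*, and was characterized by Angeli and Sontag [7]. Theorem 3 proves that, within $\mathcal S$, this property is sufficient as well as necessary. Hence, if some continuous output feedback prevents finite escape, then a smooth one asymptotically removes the effect of every bounded disturbance from the output.

The controller combines a high-gain observer with a smoothed sliding-mode law, as in [3, 5]. The idea of scheduling an observer by a bound on the state, so that it converges before any escape, is due to Astolfi and Praly [8]. They used state-norm estimates for global stabilization of known models in [9]. Peixoto et al. [10] combine a variable-gain observer with sliding-mode control when a norm observer is available. These are the closest earlier designs. The present one needs no norm observer and no bound on the disturbances, and it uses the model only through bounds. Among recent results, [11] measures the whole strict-feedback chain, while the derivative-free controller of [12] requires a constant input gain and linear growth in the output derivatives.

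The second class, denoted by $\mathcal S_\Phi$, is specified by a growth bound $\sum_j\varphi_j(|y^{(j)}|)$. Homogeneous designs [13, 14] cover power growth below the critical exponents $r/j$, also for triangular systems that are not considered here. For $r=2$, Nagumo's condition $\int^\infty s\,ds/\varphi_1(s)=\infty$ excludes escapes with bounded output [15]. Sufficient conditions of higher order appear in the theory of boundary value problems, see [16]. To the author's knowledge, no exact condition has been given for $r\ge3$ and general $\varphi_j$. The difficulty is that an escape may then alternate between monotone growth and oscillation.

Theorem 6 gives the exact condition, and Theorem 8 turns it into a criterion for disturbance rejection. Theorem 8 also decides when the non-adaptive objective of [1] can be met, in the form of input-to-state practical stability with an arbitrarily small ultimate bound on the output. Three consequences are derived in Section 4:

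- For powers $\varphi_j(s)=1+s^{p_j}$, both criteria hold exactly when $p_j<r/j$ for $j\le r-2$ and $p_{r-1}\le r/(r-1)$.
- Two growth terms can each be tolerable while their sum is not.
- For some growth bounds, adaptive rejection is possible, but input-to-state practical stabilization by time-invariant, locally Lipschitz feedback is not.

All impossibility statements concern controllers given by finitely many ordinary differential equations. Measurement noise and nondifferentiable disturbances inside the integrator chain are not considered.

## 2. Class $\mathcal S$ systems

A system belongs to $\mathcal S$ if it has the following three properties.

**Property 2.1.** The dynamics are
$$
\begin{aligned}
\dot z&=f_0(z,\xi,d),\\
\dot\xi_i&=\xi_{i+1},\qquad i=1,\dots,r-1,\\
\dot\xi_r&=f(z,\xi,d)+b(z,\xi,d)(u+\Delta),\qquad y=\xi_1,
\end{aligned}\tag{1}
$$
where $r\ge2$, the maps $f_0,f,b$ are locally Lipschitz, and $b>0$. The disturbance $w=(d,\Delta)$ is measurable and bounded. Its supremum norm $\|w\|$ is unknown.

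**Property 2.2.** There are a proper $C^1$ function $V\ge0$ and a nondecreasing function $\gamma$ such that
$$
V(z)\ge\gamma(\max\{|\xi|,|d|\})\quad\Longrightarrow\quad \nabla V(z)\cdot f_0(z,\xi,d)\le-1 .
$$

**Property 2.3.** Only $y$ is measured.

Property 2.2 is the Lyapunov form of input-to-state practical stability of the zero dynamics. After enlarging $\gamma$, it may be assumed smooth, with $\gamma(0)\ge0$ and $\gamma'\ge1$. Throughout, $x=(z,\xi)$ and $n=r-1$. Differential inequalities hold almost everywhere.

A *controller* is a finite-dimensional system
$$
\dot\chi=g(t,\chi,y),\qquad u=h(t,\chi,y),\tag{2}
$$
with $g,h$ continuous. Its state may be restricted to a closed set that is forward invariant for every continuous signal $y$.

The closed loop, with state $X=(x,\chi)$, is *input-to-state practically stable* (ISpS) if there are nondecreasing functions $\Gamma,T$ such that $|X(0)|,\|w\|\le R$ implies
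$$
|X(t)|\le\Gamma(R)\quad(t\ge0),\qquad |X(t)|\le\Gamma(\|w\|)\quad(t\ge T(R)).
$$

System (1) is *unboundedness observable* if $x$ is bounded on every finite interval $[0,T)$ on which $y$, $u$ and $w$ are bounded. The following result of Angeli and Sontag [7] will be used. If a locally Lipschitz system is unboundedness observable, then there is a nondecreasing function $\alpha$ such that every solution satisfies
$$
|x(t)|\le\alpha\Big(\max\Big\{t,\ |x(0)|,\ \sup_{[0,t]}|y|,\ \sup_{[0,t]}|u|,\ \|w\|\Big\}\Big).\tag{3}
$$

### 2.1 Preliminary results

Define
$$
\sigma=\Big(\frac d{dt}+1\Big)^ny=\sum_{i=0}^n\binom ni\xi_{i+1}.
$$
Then $\dot\sigma=\tilde f(x,w)+bu$ with $\tilde f$ continuous, and $(\xi_1,\dots,\xi_n)$ is the state of a Hurwitz linear system driven by $\sigma$.

**Lemma 1.** *There are a proper, locally Lipschitz function $E(x)$, a constant $E_0$, and a smooth even function $k$, nondecreasing on $[0,\infty)$ and satisfying $k(s)\ge\gamma(|s|)\ge|s|$, with the following property. If $u=-\theta\tanh\hat\sigma$, then $\dot E\le-1$ whenever*
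$$
E\ge\max\{E_0,\gamma(\|w\|)\},\qquad\theta\ge k(\sigma),\qquad|\hat\sigma-\sigma|\le1 .
$$

*Proof.* Choose a quadratic Lyapunov function $Q(\xi_1,\dots,\xi_n)$ and a constant $C_1\ge1$ such that $|\xi|\le\max\{Q,C_1(1+\sigma^2)\}$, and such that $\dot Q\le-1$ whenever $Q\ge C_1(1+\sigma^2)$. Put
$$
E=\max\{V(z),\ \gamma(Q),\ \gamma(C_1(1+\sigma^2))\},\qquad E_0=\gamma(5C_1).
$$
Choose $k$ so large that $k(s)\ge2(|\tilde f|+1)/b$ on the compact set where $E(x)$ and $\gamma(|w|)$ are at most $\gamma(C_1(1+s^2))$.

Almost everywhere, $\dot E$ equals the derivative of a term that attains the maximum. If this is the first term, Property 2.2 applies, because $E\ge\gamma(|\xi|)$. If it is the second, then $\dot Q\le-1$. If it is the third, then $|\sigma|\ge2$, so $|\hat\sigma|\ge1$ and $\hat\sigma$ has the sign of $\sigma$. Since $\tanh1>1/2$, the choice of $k$ gives $\frac d{dt}|\sigma|\le-1$. In each case $\dot E\le-1$. $\square$

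Let $\psi$ be smooth and nondecreasing, equal to $1$ on $[0,\infty)$, and zero exactly on $(-\infty,-1]$. The controller has state $(\hat\xi,\theta)$, with $\theta\ge1$, and is given by
$$
\begin{aligned}
\dot{\hat\xi}_i&=\hat\xi_{i+1}+\binom ri\ell(\theta)^i(y-\hat\xi_1),\qquad i=1,\dots,r,\quad\hat\xi_{r+1}=0,\\
\dot\theta&=\lambda(\theta,y)+\big[2B(\theta+k(y))+3\big]\,\psi\big(2k(y)+2k(\hat\sigma^2+2)-\theta\big),\\
u&=-\theta\tanh\hat\sigma,\qquad\hat\sigma=\sum_{i=0}^n\binom ni\hat\xi_{i+1}.
\end{aligned}\tag{4}
$$
Three choices of the smooth function $\lambda$ will be used. Each preserves $\theta\ge1$ and satisfies $-\nu\le\lambda\le1$, with $\nu\in\{0,1\}$.

The functions $B$ and $\ell$ are determined by a nondecreasing function $\alpha$. First, $B$ is smooth and nondecreasing, $B(s)\ge s$, and, along (1),
$$
\Big|\frac d{dt}k(y)\Big|,\ \Big|\frac d{dt}k(\sigma)\Big|,\ |\dot\xi_r|\le B(s)\qquad\text{if }|x|\le\alpha(s)\text{ and }|u|,|w|\le s.\tag{5}
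$$

Next, let $F$ be the Hurwitz matrix defined by $(Fe)_i=e_{i+1}-\binom rie_1$, with $e_{r+1}=0$. Let $D=\operatorname{diag}(r-i+\tfrac12)$. The Lyapunov equation for $F$ gives a norm $|e|_P\ge|e|$ and constants $0<c_0\le1\le C_0$ such that, for $\ell>0$,
$$
\dot e=\ell Fe+\kappa De+v\quad\Longrightarrow\quad\frac d{dt}|e|_P\le(-2c_0\ell+C_0|\kappa|)|e|_P+C_0|v|.\tag{6}
$$
Define
$$
\frac1{\ell(\theta)}=\frac{c_0}{C_0}\int_\theta^\infty\frac{\exp(-s)\,ds}{B(s)^2(2B(2s)+4)} .
$$
Then $\ell$ is smooth and increasing, and
$$
\ell(\theta)\ge B(\theta)^2\ge\theta^2,\qquad C_0\,\ell'(\theta)\,(2B(2\theta)+4)\le c_0\,\ell(\theta)^2.\tag{7}
$$

The analysis uses the following running maximum, which fades at rate $\nu$:
$$
Y(t)=\max\Big\{V(z(0))+|x(0)|-\nu t,\ \max_{0\le s\le t}\big[k(y(s))-\nu(t-s)\big]\Big\}.
$$

**Lemma 2.** *Suppose that every solution of (1), (4) satisfies*
$$
|x(t)|\le\alpha(\max\{Y(t),\theta(t),\|w\|\})\tag{8}
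$$
*on its interval of existence. Then the following holds.*

1. *Every solution exists for all $t\ge0$. There is a constant $c$, depending only on upper bounds for $|X(0)|$ and $\|w\|$, such that*
$$
\begin{gathered}
|x|\le c,\qquad\theta|\xi-\hat\xi|\le c,\qquad\dot\theta=\lambda\ \text{ if }\theta\ge c,\\
\frac d{dt}|\sigma|\le-1\ \text{ if }\theta\min\{1,|\sigma|\}\ge c.
\end{gathered}\tag{9}
$$
2. *If $\nu=1$, then (9) holds for $t\ge T$ with a constant $c$ that depends only on an upper bound for $\|w\|$. The time $T$ depends only on upper bounds for $|X(0)|$ and $\|w\|$.*

*These constants do not depend on the choice of $\lambda$.*

*Proof.* The following fact is used repeatedly. If $q$ is absolutely continuous and $\dot q\le-\kappa\le0$ whenever $q>c$, then
$$
q(t)\le\max\{c,\ q(t_0)-\kappa(t-t_0)\},\qquad t\ge t_0.\tag{10}
$$
Point 1 is proved in five steps, on the maximal interval of existence.

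*Step 1: the gain bounds the state.* Let $q_1=Y-\theta/2$, and suppose $q_1>\|w\|$. Almost everywhere, either $\dot Y=-\nu$, or $Y=k(y)$ and $\dot Y=\frac d{dt}k(y)$.

In the first case, $\dot q_1\le-\nu/2$. In the second case, $2k(y)>\theta$, so $\psi=1$ in (4). Moreover, (8) and (5) give $|\dot Y|\le B(\theta+k(y))$, and hence $\dot q_1\le-1$. Therefore
$$
q_1(t)\le\max\{\|w\|,\ Y(0)-\nu t/2\}.\tag{11}
$$
Fix a constant $R\ge1$ that bounds both $\|w\|$ and $2q_1$ from above. Then
$$
k(y)\le Y\le\max\{\theta,R\},\qquad|x|\le\alpha(\max\{\theta,R\}).\tag{12}
$$
In particular, $|x|$ can be large only when $\theta$ is large.

*Step 2: the observer error.* Let $e_i=\ell^{\,r-i+1/2}(\xi_i-\hat\xi_i)$. This vector satisfies the equation in (6), with $\kappa=\ell'\dot\theta/\ell$. By (5), (7) and (12),
$$
|v|=\sqrt\ell\,|\dot\xi_r|\le\ell B(R).
$$
Put $q_2=|e|_P\,\ell(\min\{\theta,R\})^{-C_0}$.

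If $\theta>R$, then $|\dot\theta|\le2B(2\theta)+4$ by (12), so $C_0|\kappa|\le c_0\ell$. If $\theta<R$, use $|\dot\theta|\le\dot\theta+2$. The resulting term in $\dot\theta$ is cancelled by the derivative of the weight in $q_2$, and $2C_0\ell'/\ell\le c_0\ell$. Finally, $\dot\theta=0$ almost everywhere on the set where $\theta=R$. In all cases,
$$
\dot q_2\le-\ell\,\big(c_0q_2-C_0B(R)\big).
$$
Thus $\dot q_2\le-1$ above a threshold that depends only on $R$. By (10), $q_2$ is bounded, and so is $|e|$. Since $\sqrt\ell\ge\theta$, there is $c_2$ such that
$$
\theta|\xi-\hat\xi|\le c_2,\qquad\theta|\sigma-\hat\sigma|\le c_2.\tag{13}
$$

*Step 3: the gain reaches the level required by Lemma 1.* Let $q_3=k(\sigma)-\theta/2$. If $q_3$ exceeds a positive threshold depending on $R$ and $c_2$, then (12) forces $\theta\ge\max\{R,c_2\}$. In that case $|\hat\sigma-\sigma|\le1$, so
$$
2k(\hat\sigma^2+2)\ge2k(\sigma)>\theta .
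$$
Hence $\dot\theta\ge2B(\theta)+2$, while $|\frac d{dt}k(\sigma)|\le B(\theta)$. It follows that $\dot q_3\le-1$, and (10) gives $q_3\le c_3$. Consequently, $\theta\ge k(\sigma)$ whenever $\theta\ge2c_3$.

*Step 4: the plant state.* If $E$ exceeds a threshold depending on $R,c_2,c_3$, then (12) forces $\theta\ge\max\{c_2,2c_3\}$, and Lemma 1 gives $\dot E\le-1$. Thus $E$ and $x$ are bounded.

*Step 5: the controller state.* By Step 4 and (13), $y$ and $\hat\xi$ are bounded. Therefore $\dot\theta=\lambda\le1$ whenever $\theta$ is large, and no finite escape occurs. Also, $\tilde f$ is bounded, and $b$ is bounded away from zero. If $\theta\min\{1,|\sigma|\}>c_2$, then $u\sigma<0$ and
$$
|u|\ge\tfrac12\big(\theta\min\{1,|\sigma|\}-c_2\big).
$$
This gives the last assertion in (9).

For point 2, (11) allows $R=\max\{1,2\|w\|\}$ for $t\ge2Y(0)$. Repeat Steps 2–4 with this $R$, starting each step once the bounds of the preceding step hold. The starting values of $q_2,q_3,E$ have the upper bounds found in the proof of point 1. By (10), each falls to its threshold within a bounded time, and the thresholds now depend only on $R$. Step 5 is unchanged. $\square$

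### 2.2 Closed-loop stability analysis

**Theorem 3.** *For a system in $\mathcal S$, the following statements are equivalent.*

1. *The system is unboundedness observable.*
2. *Some controller (2), with some initial state $\chi(0)$, prevents finite escape of $x$ for every $x(0)$ and every bounded $w$.*
3. *There is a smooth controller (4), with $\lambda=1$, such that, for every initial state and every bounded $w$, the solution exists for all $t\ge0$, the signals $x$ and $u$ are bounded, and $\xi(t)\to0$.*

*Proof.* Assume statement 1. Take $\alpha$ from (3), $\lambda=1$ and $\nu=0$. Then $\theta$ is increasing, $\theta(t)\ge t$ and $|u|\le\theta$. Hence (3) implies (8), and Lemma 2 applies.

For large $t$, one has $\dot\theta=1$, and (9) gives
$$
\frac d{dt}(\theta|\sigma|)\le|\sigma|-\theta\le-1\qquad\text{whenever }\theta|\sigma|>c .
$$
Thus $\theta\sigma$ is bounded. It follows that $\sigma\to0$, and hence $\xi\to0$. Moreover, $|u|\le\theta|\hat\sigma|$ is bounded by (9). This proves statement 3, which implies statement 2.

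Suppose now that statement 1 fails. Then some solution $x^*$, with bounded $y^*,u^*,d^*,\Delta^*$, escapes at a finite time $T$. Fix a controller and its initial state. Since $g$ is locally bounded, there is $\delta\in(0,T)$ such that $\chi$ stays within distance $1$ of $\chi(0)$ on $[0,\delta)$, for every signal $y$ bounded by $\sup|y^*|$.

Drive the controller with $y^*(T-\delta+t)$. Its output $u$ is bounded on $[0,\delta)$. Define
$$
d(t)=d^*(T-\delta+t),\qquad\Delta(t)=(u^*+\Delta^*)(T-\delta+t)-u(t),
$$
and extend both by zero for $t\ge\delta$. These disturbances are bounded, and $x^*(T-\delta+t)$ is the plant state of a closed-loop solution that escapes at time $\delta$. Hence statement 2 fails. $\square$

**Remark 2.1.** Exact rejection requires an unbounded controller state in general. A time-invariant controller with bounded state produces a uniformly continuous $u$ when $\xi$ is bounded. Such an input cannot make $\xi_r\to0$ in $y^{(r)}=u+\Delta$ when $\Delta$ is a square wave. Practical rejection with bounded controller state is obtained in the next section.

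## 3. Class $\mathcal S_\Phi$ systems

Let $\varphi_1,\dots,\varphi_n:[0,\infty)\to[0,\infty)$ be nondecreasing and locally Lipschitz, with $\varphi_n\ge1$. Write
$$
\Phi(\xi)=\sum_{j=1}^n\varphi_j(|\xi_{j+1}|).
$$
For a function $y$, put $\xi=(y,\dot y,\dots,y^{(n)})$ and $\Phi[y]=\Phi(\xi)$. A system in $\mathcal S$ belongs to $\mathcal S_\Phi$ if it also has the following property.

**Property 3.1.** The map $f_0$ depends on $\xi$ only through $y$. For some nondecreasing function $\rho$,
$$
|f(z,\xi,d)|+b(z,\xi,d)\le\rho(|z|+|y|+|d|)\,\Phi(\xi).
$$

Growth in $y$, $z$ and $d$ is unrestricted. One member of the class is
$$
y^{(r)}=d\,\Phi[y]+u+\Delta.\tag{14}
$$

Define
$$
G(s)=\sum_{j=1}^{n-1}\varphi_j(s^{j/n}),\qquad\tau(s)=\int_0^s\frac{dv}{\varphi_n(v)+G(s)},
$$
$$
A(s)=s\,\tau(s)^n,\qquad J(s_1,s_2)=\int_{s_1}^{s_2}\Big(\int_s^{s_2}\frac{dv}{\varphi_n(v)}\Big)^nds .
$$
The two growth conditions are as follows.

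**(N)** For every $K\ge1$ there is a compact interval $[s_1,s_2]\subset[K,\infty)$ such that $A\ge K$ on $[s_1,s_2]$ and $J(s_1,s_2)\ge K$.

**(N⁺)** $A(s)\to\infty$ as $s\to\infty$, and $J(1,\infty)=\infty$.

By monotone convergence, (N⁺) implies (N). Also, (N) implies $J(1,\infty)=\infty$.

**Remark 3.1.** Both quantities describe motions of the output. Where $A(s)$ is bounded, $y^{(n)}$ can oscillate with amplitude $s$ while $y$ remains bounded. The integral $J(s_1,s_2)$ measures the displacement of $y$ during a monotone rise of $y^{(n)}$ from $s_1$ to $s_2$. Condition (N) asks for ranges of levels that cannot be crossed in either way. For $r=2$, one has $G=0$ and $A(s)\to\infty$, so both conditions reduce to Nagumo's.

### 3.1 Preliminary results

For $R\ge1$, a function $y$ on an interval is called *$R$-admissible* if $y^{(n)}$ is locally absolutely continuous and
$$
|y|\le R,\qquad|y^{(r)}|\le R\,\Phi[y].
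$$
The first lemma is a form of Landau's classical inequality.

**Lemma 4.** *For each $R\ge1$ there is $L\ge1$ with the following property. Suppose that $|y|\le R$ and $|y^{(n)}|\le s$ on a compact interval $I$, where $s>0$. Suppose also that either $|I|\ge s^{-1/n}$, or there is a point of $I$ at which $|y^{(j)}|\le Rs^{j/n}$ for all $1\le j<n$. Then $|y^{(j)}|\le(Ls)^{j/n}$ on $I$, for $1\le j\le n$.*

*Proof.* Rescale time so that $s=1$. If $|I|\ge1$, each point lies in a unit subinterval. There, $y$ differs by at most $1$ from a Taylor polynomial of degree $n-1$, whose coefficients are bounded by equivalence of norms. If $|I|<1$, apply Taylor's formula at the given point. $\square$

The next lemma constructs bounded functions with large derivatives. It uses an identity obtained by integration by parts. If $\dot a=\varphi_n(a)$ carries $a$ from $s'$ to $s''$ in time $T$, then
$$
\int_0^T\frac{(T-t)^{n-1}}{(n-1)!}\,a(t)\,dt=\frac{s'T^n+J(s',s'')}{n!}.\tag{15}
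$$

**Lemma 5.** *Let $K\ge1$. Suppose that the positive numbers $s_m,\bar s_m$, $m\ge0$, satisfy $s_m\le\bar s_m\le\min\{4s_m,s_{m+1}\}$ and*
$$
A(s_m)\le K,\qquad J(\bar s_m,s_{m+1})\le K,\qquad s_m\Big(\int_{\bar s_m}^{s_{m+1}}\frac{dv}{\varphi_n(v)}\Big)^n\le K.\tag{16}
$$
*Then there are times $0=t_0<t_1<\cdots$ and a $C$-admissible function $y$ on $[0,\lim t_m)$ such that*
$$
y^{(n)}(t_m)\ge s_m,\qquad s_{m+1}^{-1/n}\le t_{m+1}-t_m\le Cs_m^{-1/n}.
$$
*The constant $C$ depends only on $K$ and $n$.*

*Proof.* Say that $y$ is in position $m$ when
$$
y^{(n)}=\bar s_m,\qquad s_m^{-j/n}y^{(j)}\in[1,2]\quad(0\le j<n).
$$
Start in position $0$. Position $m+1$ is reached from position $m$ in three phases. Write $s=s_{m+1}$.

*Rise.* Follow $y^{(r)}=\varphi_n(y^{(n)})$ until $y^{(n)}=s$. By (16), this takes at most $(K/s_m)^{1/n}$ time units. All derivatives remain positive. Taylor's formula and (15) give $y\le2\exp(K)+5K$. Lemma 4 then bounds each $s^{-j/n}y^{(j)}$ in terms of $K$ and $n$.

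*Hold.* From now on, use the normalized time $s^{1/n}t$ and the variables $p_j=s^{-j/n}y^{(j)}$. The vector $p=(p_0,\dots,p_{n-1})$ is the state of an integrator chain with input $p_n$. Keep $p_n=1$ for one time unit. Afterwards $p$ lies in a compact set $[1/n!,C_2]^n$, where $C_2$ depends only on $K$ and $n$.

*Return.* Reset the normalized time to zero. First let $p_n$ take constant values $a_1,\dots,a_n$ on the $n$ equal subintervals of $[0,1]$. The endpoint $p(1)$ is an invertible affine function of these values, since the sampled integrator chain is controllable. Each $p_j(i/n)$ with $j<n$ and $i\ge1$ is a nonconstant affine function of them. They can therefore be chosen so that
$$
p(1)\in(1,2)^n,\qquad p_j(i/n)\ne0\quad(0\le j<n,\ 0\le i\le n).
$$
These conditions are open in $p(0)$. By compactness, finitely many choices cover all $p(0)\in[1/n!,C_2]^n$, with uniform margins. Let $C_3\ge4$ bound the absolute values used.

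Include the initial jump of $p_n$ from $1$ to $a_1$, and a final jump at time $1$ to $\bar s_{m+1}/s\in[1,4]$. Replace each jump by a monotone transition completed within $[i/n,i/n+\delta]$. For sufficiently small $\delta<1/n$ and $c\in(0,1]$, depending only on $K$ and $n$, any such replacement gives
$$
p(1+\delta)\in[1,2]^n,\qquad|p_j|\ge c\ \text{ during the transitions}\quad(0\le j<n).
$$

In the original variables, carry out the transitions by
$$
y^{(r)}=\pm M\big(\varphi_n(|y^{(n)}|)+G(s)\big).
$$
Since $\varphi_n$ is nondecreasing, each transition takes at most $2C_3\tau(s)/M$. In normalized time, this is at most $2C_3K^{1/n}/M$. Fix $M\ge1$ so that this number is at most $\delta$. Position $m+1$ is then reached.

During the transitions, $G(s)\le\sum_{j<n}\varphi_j(|y^{(j)}|/c)$. Hence $|y^{(r)}|\le M\Phi[y/c]$ in all three phases. Also, $|y|$ is bounded in terms of $K$ and $n$. The function $y/c$ has the stated properties. $\square$

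**Theorem 6 (Nagumo condition of order $r$).** *The following statements are equivalent.*

1. *Condition (N) holds.*
2. *For each $R\ge1$ there is $\beta(R)$ such that every $R$-admissible function on any interval $[0,T]$, with $|\xi(0)|\le R$, satisfies $|\xi|\le\beta(R)$.*
3. *For each $R\ge1$, every $R$-admissible function on a finite interval $[0,T)$ has bounded $\xi$.*

*Proof.* **Statement 1 implies statement 2.** Let $H=\varphi_n+G$, and define $J_H$ like $J$, with $H$ in place of $\varphi_n$.

First, (N) remains true with $J_H$ in place of $J$. To see this, take an interval from (N) and extend it to $[s_1/2,s_2]$. For $s\in[s_1/2,s_1]$, monotonicity gives $\tau(s)\ge\tau(s_1)/2$. Thus $A\ge2^{-n-1}K$ on the extended interval. If $G\le\varphi_n$ on $[s_1,s_2]$, then $J_H(s_1/2,s_2)\ge2^{-n}K$. Otherwise, $G(s)>\varphi_n(s)$ at some $s\in[s_1,s_2]$. Then $H\le2G(s)\le2s/\tau(s)$ on $[s/2,s]$, and
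$$
J_H(s_1/2,s_2)\ge J_H(s/2,s)\ge\frac{A(s)}{(n+1)2^{2n+1}}\ge\frac K{(n+1)2^{2n+1}} .
$$
Since $K$ is arbitrary, the claim follows.

Now fix $R$, and take $L$ from Lemma 4. Let $K>L(LR)^n$ be a large number, to be fixed in terms of $R$ and $n$. Choose $[s_1,s_2]\subset[K,\infty)$ with $A\ge K$ on this interval and $J_H(s_1,s_2)\ge K$.

Put $a=L|y^{(n)}|$, so that $a(0)<s_1$. Suppose that $a$ reaches $s_2$, for the first time at $t_2$. Lemma 4 gives
$$
|y^{(j)}|\le s_2^{j/n}\quad\text{on }[0,t_2],\qquad1\le j\le n.\tag{17}
$$
Let $t_0$ be the last zero of $a$ before $t_2$, or $t_0=0$ if there is none. Put $\bar a(t)=\max_{[t_0,t]}a$, and let $t_1$ be the first time after $t_0$ at which $a=s_1$. The main step is to prove that
$$
|y^{(j)}(t)|\le\bar a(t)^{j/n},\qquad t\in[t_1,t_2],\quad1\le j\le n.\tag{18}
$$

If $t_0=0$, or if $s_1(t_1-t_0)^n\ge L$, this follows from Lemma 4 on $[t_0,t]$. Suppose that neither holds. Let $t_*$ be the first time in $[t_1,t_2]$ at which $\bar a(t)(t-t_0)^n=L$, or $t_*=t_2$ if there is none. Put $s=\bar a(t_*)\in[s_1,s_2]$.

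Then $|y^{(j)}|\le s^{j/n}$ on $[t_0,t_*]$, by Lemma 4 in the first case and by (17) in the second. On this interval, $a$ passes from $0$ to $s$ with
$$
|\dot a|\le LR\,(\varphi_n(a)+G(s)).
$$
Hence $\tau(s)\le LR(t_*-t_0)$, and $A(s)\le L(LR)^n<K$. This contradiction proves (18).

Almost everywhere, $\dot{\bar a}=0$ where $a<\bar a$. Where $a=\bar a$ and $t\ge t_1$, (18) gives $\dot{\bar a}\le LR\,H(\bar a)$. Therefore, for $s\in[s_1,s_2]$,
$$
\operatorname{meas}\{t\in[t_0,t_2]:a(t)\ge s\}\ge\frac1{LR}\int_s^{s_2}\frac{dv}{H(v)}.\tag{19}
$$

Consider the weight
$$
\omega(t)=\Big(\frac{(t-t_0)(t_2-t)}{t_2-t_0}\Big)^{n-1}.
$$
Its derivatives of order at most $n-2$ vanish at both endpoints. Also, $|\omega^{(n-1)}|$ and $\int_{t_0}^{t_2}|\omega^{(n)}|$ are bounded in terms of $n$. Since $y^{(n)}$ has constant sign on $(t_0,t_2)$, integration by parts gives
$$
\int_{t_0}^{t_2}a\,\omega\,dt\le C_nLR .
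$$
On the other hand, $\omega(t)\ge(\tfrac12\min\{t-t_0,t_2-t\})^{n-1}$. Its integral over any subset of measure $\mu$ is therefore at least $c_n\mu^n$, with $c_n>0$. By (19),
$$
\int_{t_0}^{t_2}a\,\omega\,dt=\int_0^\infty\!\!\int_{\{a\ge s\}}\omega\,dt\,ds\ge\frac{c_nJ_H(s_1,s_2)}{(LR)^n}\ge\frac{c_nK}{(LR)^n}.
$$
These bounds are incompatible for large $K$. Thus $a<s_2$ throughout $[0,T]$, and Lemma 4 bounds $\xi$.

**Statement 2 implies statement 3.** Enlarge $R$ so that $|\xi(0)|\le R$.

**Statement 3 implies statement 1.** Suppose that (N) fails for some $K$. Consider the closed set
$$
Z=\{s\ge K:A(s)\le K\}.
$$

If $Z$ is bounded, then $J(s',\infty)\le K$ for some $s'$. In particular, $\int^\infty dv/\varphi_n(v)<\infty$. A solution of $y^{(r)}=\varphi_n(y^{(n)})$ with $y^{(n)}(0)=s'$ therefore escapes in finite time, while (15) shows that $y$ stays bounded.

If $Z$ is unbounded, choose $s_0\in Z$ and define
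$$
s_{m+1}=\min\big(Z\cap[2s_m,\infty)\big),\qquad\bar s_m=\min\{4s_m,s_{m+1}\}.
$$
If $s_{m+1}\le4s_m$, then (16) is immediate. Otherwise, $A\ge K$ on $[2s_m,s_{m+1}]$, so the failure of (N) gives $J(2s_m,s_{m+1})<K$. This implies the second inequality in (16). Restricting the outer integral to $[2s_m,4s_m]$ gives the third.

Lemma 5 now provides an admissible function with unbounded $y^{(n)}$. Its interval of definition is finite, because $s_m\ge2^ms_0$. In both cases, statement 3 fails. $\square$

Under (N⁺), the bound no longer depends on the initial state.

**Lemma 7.** *Suppose that (N⁺) holds. For each $R\ge1$ there is $\beta_1(R)$ such that every $R$-admissible function on $[0,1]$ satisfies $|\xi(1)|\le\beta_1(R)$.*

*Proof.* By Theorem 6, it suffices to bound $\xi$ at one point of $[0,1]$ in terms of $R$. Take $L$ from Lemma 4, and put $a=L|y^{(n)}|$. The mean value theorem for finite differences gives $t_0\in[0,1/2]$ with
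$$
a(t_0)\le a_0:=LR(4n)^n .
$$
Let $\bar a(t)=\max_{[t_0,t]}a$. If $\bar a(t_0+1/2)\le2^nL$, then Lemma 4 bounds $\xi(t_0)$.

Otherwise, there is $t_*\le t_0+1/2$ such that $s=\bar a(t_*)$ satisfies $s(t_*-t_0)^n=L$. Lemma 4 gives $|y^{(j)}|\le s^{j/n}$ on $[t_0,t_*]$, so it remains to bound $s$. If $s\ge2a_0$, then $\varphi_n\ge1$ yields
$$
\tau(s)\le(1+\varphi_n(2a_0))\int_{a_0}^s\frac{dv}{\varphi_n(v)+G(s)}\le(1+\varphi_n(2a_0))\,LR\,(t_*-t_0).
$$
Thus $A(s)$ is bounded in terms of $R$. Since $A(s)\to\infty$, so is $s$. $\square$

### 3.2 Closed-loop stability analysis

**Theorem 8.** *Fix $r\ge2$ and $\Phi$ as above.*

1. *Suppose that (N) holds. Then every system in $\mathcal S_\Phi$ admits the exact rejection of Theorem 3. Moreover, for each $\varepsilon>0$, a smooth controller (4) with*
$$
\lambda=\psi(y^2-\varepsilon^2-1)
$$
*keeps all closed-loop signals bounded and gives $\limsup_{t\to\infty}|y(t)|\le\varepsilon$, for every initial state and every bounded $w$.*

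2. *Suppose that (N) fails. Then, under every controller (2), system (14) escapes in finite time for some initial plant state and some bounded $w$.*

3. *Suppose that (N⁺) holds. For every system in $\mathcal S_\Phi$ and every $\theta_0\ge1$, a smooth controller (4), with $\theta\ge\theta_0$ and*
$$
\lambda=-\tanh(\theta-\theta_0),
$$
*makes the closed loop ISpS. There is a nondecreasing function $\Gamma_0$, independent of $\theta_0$, such that*
$$
\limsup_{t\to\infty}|\xi(t)|\le\frac{\Gamma_0(\|w\|)}{\theta_0}.\tag{20}
$$

4. *Suppose that (N⁺) fails. Then no time-invariant, locally Lipschitz controller (2) makes the closed loop with system (14) ISpS.*

*Proof.* Since $f_0$ depends on $\xi$ only through $y$, Property 2.2 holds with $|y|$ in place of $|\xi|$. As $Y\ge\gamma(|y|)$ and $\dot Y\ge-1$, it follows that
$$
V(z(t))\le\max\{Y(t),\gamma(\|w\|)\}.\tag{21}
$$
By Property 3.1, $y$ is $R$-admissible on any interval on which $y,z,u,w$ are bounded, with $R$ depending only on their bounds.

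*Point 1.* These observations and Theorem 6 give unboundedness observability, so Theorem 3 applies.

For the stated $\lambda$, take $\nu=0$. Then $Y$ and $\theta$ are nondecreasing. By (21), the number $\max\{Y(t),\theta(t),\|w\|\}$ determines bounds for $\xi(0)$ and for $y,z,u,w$ on $[0,t]$. Theorem 6 therefore gives (8), with a function $\alpha$ that does not depend on $B$ or $\ell$. Design (4) with this $\alpha$. By Lemma 2, $x$ and $\hat\xi$ are bounded.

If $\theta\to\infty$, then (9) implies $\sigma\to0$, and hence $y\to0$. But then $\dot\theta=\lambda=0$ for large $t$, a contradiction. Thus $\theta$ and $u$ are bounded, and $\int_0^\infty\lambda\,dt<\infty$. Since $y$ and $\dot y$ are bounded, Barbalat's lemma gives $\lambda\to0$. Hence $\limsup|y|\le\varepsilon$.

*Point 2.* Theorem 6 gives an admissible function that escapes in finite time. It solves (14) with $u=\Delta=0$ and the bounded disturbance $d=y^{(r)}/\Phi[y]$. Thus (14) is not unboundedness observable, and Theorem 3 applies.

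*Point 3.* Take $\nu=1$. The set $\theta\ge\theta_0$ is invariant. For $s\in[\max\{0,t-1\},t]$,
$$
Y(s)\le Y(t)+1,\qquad\theta(s)\le\theta(t)+1 .
$$
Hence (8) follows from (21) and Lemma 7 when $t\ge1$. When $t<1$, it follows from Theorem 6, since $|\xi(0)|\le Y(t)+1$. The resulting $\alpha$ does not depend on $B$, $\ell$ or $\theta_0$.

Both parts of Lemma 2 now apply. In addition, $\dot\theta\le-1/2$ whenever $\theta\ge\max\{c,\theta_0+1\}$. Together with (10), this proves that the closed loop is ISpS.

For large $t$, (9) holds with a constant $c$ determined by $\|w\|$. If $\theta_0\ge c$, then $\limsup|\sigma|\le c/\theta_0$, and the linear system driven by $\sigma$ gives (20). If $\theta_0<c$, then $\limsup|\xi|\le c\le c^2/\theta_0$.

*Point 4.* By point 2, it may be assumed that (N) holds. Then $J(1,\infty)=\infty$, so there is $K$ such that $A(s)\le K$ for arbitrarily large $s$. For each such $s$, apply Lemma 5 with $s_m=\bar s_m=s$. This gives a $C$-admissible function $y_s$ on $[0,\infty)$ with $\limsup|y_s^{(n)}|\ge s$, where $C$ is independent of $s$.

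Suppose that a time-invariant, locally Lipschitz controller makes the loop ISpS. Fix an initial closed-loop state, and a ball of radius $R\ge\Gamma(0)+1$, centred at the origin, that contains it. For $w=0$, solutions from this ball are uniformly bounded and lie in the ball of radius $R-1$ at time $T=\max\{1,T(R)\}$.

By Gronwall's inequality, there is $\eta\in(0,1]$ with the following property. Under any continuous measurement error bounded by $2C\eta$, these solutions remain uniformly bounded on $[0,T]$ and lie in the ball of radius $R$ at time $T$. By iteration, they are bounded for all time by a constant $M$.

Use the measurement error $2p$, where
$$
p(t)=\eta\,y_s(t/\eta),
$$
and let $y_0$ be the resulting plant output. Thus $y_0^{(r)}=u$, and the controller reads $y=y_0+2p$. The scaling does not decrease any derivative of positive order, so
$$
|p^{(r)}|\le C\eta^{-n}\Phi[p].
$$
For each $1\le j\le n$, either $|p^{(j)}|\le M$ or $|y^{(j)}|\ge|p^{(j)}|$. Since $\Phi\ge1$,
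$$
\Phi[p]\le\Big(1+\sum_{j=1}^n\varphi_j(M)\Big)\Phi[y].
$$

Consequently, $y$ is the output of a closed-loop solution of (14) with no measurement error, with $\Delta=0$ and $d=2p^{(r)}/\Phi[y]$. The bound on $d$ is independent of $s$, whereas $\limsup|y^{(n)}|\ge2s-M$. For large $s$, this contradicts the ultimate bound $\Gamma(\|w\|)$. $\square$

**Remark 3.2.** The dead zone in point 1 is the device used in $\lambda$-tracking [17] and in [11]. In point 3, the controller forgets past transients, and raising the single parameter $\theta_0$ makes the ultimate bound on $\xi$ as small as required for any given disturbance level.

## 4. Examples

Conditions (N) and (N⁺) are preserved when the $\varphi_j$ are decreased or multiplied by constants. Below, $\asymp$ denotes equality up to constant factors for large $s$.

**Critical growth with logarithmic factors.** Let
$$
\varphi_j(s)\asymp s^{r/j}(\log s)^{a_j}.
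$$
Then $\big(\int_s^\infty dv/\varphi_n\big)^n\asymp s^{-1}(\log s)^{-na_n}$. Hence $J(1,\infty)=\infty$ exactly when $na_n\le1$. This is the whole criterion for $r=2$.

For $r\ge3$, put $a=\max_{j<n}a_j$, so that $G(s)\asymp s^{r/n}(\log s)^a$. If $a_n\le a$, then $\tau(s)\asymp s/G(s)$. If $a_n>a$, the two terms in the denominator of $\tau$ become comparable at
$$
s_*=s(\log s)^{n(a-a_n)/r},
$$
and $\tau(s)\asymp s_*/G(s)$. In both cases,
$$
A(s)\asymp(\log s)^{-n\max\{a,\ (a+na_n)/r\}}.
$$
Therefore (N) and (N⁺) are both equivalent to
$$
a<0,\qquad na_n\le1,\qquad a+na_n<0.\tag{22}
$$

The last inequality couples different derivatives. Consider
$$
y^{(3)}=d_1\frac{|\dot y|^3}{\log(3+|\dot y|)}+d_2|\ddot y|^{3/2}\sqrt{\log(3+|\ddot y|)}+u+\Delta .
$$
With either nonlinear term removed, (N⁺) holds, and a smooth controller makes the loop ISpS. With both terms present, $a+na_n=0$, and no controller (2) prevents finite escape for all bounded disturbances.

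**Power growth.** Let $\varphi_j(s)=1+s^{p_j}$, with $p_j\ge1$. If $p_j\ge r/j$ for some $j<n$, then $A(s)\le s^r/G(s)^n$ is bounded. If $p_n>r/n$, then $J(1,\infty)<\infty$. All remaining cases are dominated by the preceding example with $a=-1$ and $a_n=0$. Thus both conditions hold exactly when
$$
p_j<\frac rj\quad(j\le r-2),\qquad p_{r-1}\le\frac r{r-1}.
$$

The class $\mathcal C_2$ of [1] lies strictly inside this range. For each parameter value, put its linear part in normal form and differentiate the output. The nonlinear drift terms in $y^{(r)}$ are then monomials of weight at most $n$, where $y^{(j)}$ has weight $j$, with coefficients depending on $y$. Hence $p_j=n/j$ suffices.

**Adaptive and non-adaptive rejection.** Let $r=3$ and $\varphi_2=1$. Then
$$
A(s^2)=\Big(\frac{s^3}{1+\varphi_1(s)}\Big)^2 .
$$
Condition (N⁺) holds exactly when $\varphi_1(s)/s^3\to0$. By monotonicity, applied on the intervals $[s^2/2,s^2]$, condition (N) holds exactly when $\liminf_{s\to\infty}\varphi_1(s)/s^3=0$.

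A function with long plateaus can satisfy the second condition and still exceed $\exp(s)$ along a sequence tending to infinity. For such a function, the adaptive controller of Theorem 8 succeeds, although no time-invariant, locally Lipschitz controller makes the loop with (14) ISpS.

**Growth beyond (N).** Theorem 3 also accounts for the signs of the nonlinear terms. Consider
$$
\ddot y=-\dot y^5+d_1\exp(y)\,\dot y^4+\big(2+\sin(d_2\dot y)\big)(u+\Delta).
$$
When $y,u,w$ are bounded, $|\dot y|$ decreases whenever it is large. The system is therefore unboundedness observable and admits global exact rejection, although its growth violates (N).

## 5. Conclusions

For the normal-form systems in $\mathcal S$, global disturbance rejection by continuous, finite-dimensional output feedback is possible exactly when the plant is unboundedness observable. Every system in a growth class $\mathcal S_\Phi$ has this property exactly when (N) holds. Every system in that class can be made ISpS by time-invariant, locally Lipschitz feedback exactly when (N⁺) holds.

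One smooth controller of order $r+1$, with three choices of a scalar term, gives all the positive results. Its gain functions may grow very quickly, and no claim is made about their practical size. The corresponding exact conditions for triangular systems with nondifferentiable unmatched disturbances are not determined here.
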